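\documentclass[a4paper,10pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\diag}{diag}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Ot}{\widetilde{\mathcal O}}
\newcommand{\Oh}{\mathcal O}
\newcommand{\Test}{\textsc{Test}}

\title{Approximating the Convex Self-Dictionary Model on Normalized Nonnegative Data:\\ The Exponent of the Number of Columns is $4/3$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convex self-dictionary models select representative columns of an $m$-by-$n$ matrix by optimizing over $n^2$ variables. The fast gradient method of Gillis and Luce takes order $mn^2$ operations per iteration, so large data sets are subsampled first. We show that the quadratic dependence on $n$ can be avoided. For every nonnegative matrix whose columns have comparable $\ell_1$ norms, a randomized algorithm solves their model within a factor $1+\delta$ in $\Ot(n^{4/3})$ operations. It finds the diagonal of such a solution, from which columns are selected, in $\Ot(n^{6/5})$ operations. Here $\Ot$ hides logarithms and a polynomial in $m$, $1/\delta$ and $r$, where $r$ bounds the optimal value divided by the penalty parameter and plays the role of the rank. No separability or conditioning is assumed. The exponent $4/3$ is optimal for algorithms that list the nonzero entries of the solution: on some matrices with $m=\Oh(\log n)$ and $r=3$, every solution within $4\%$ of the optimum has $n^{4/3-o(1)}$ nonzero entries or more. If the column norms are arbitrary, order $n^2$ nonzero entries can be necessary.
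\end{abstract}

\paragraph*{Keywords} Nonnegative matrix factorization, separability, self dictionary, zonotopes, multiplicative updates, computational complexity.

\section{Introduction}

Let the columns of $M\in\R_+^{m,n}$ be $n$ data points. We look for a few of these points whose nonnegative combinations approximate all the others, that is, for a matrix $X\in\R_+^{n,n}$ with few nonzero rows such that
\[
M\approx MX .
\]
This problem is known as near-separable nonnegative matrix factorization (NMF)~\cite{AGKM12}. In hyperspectral unmixing, the columns are pixels, and the nonzero rows of $X$ point to the pure ones. There, $m$ is a few hundred and the number of materials is about ten, while $n$ can be in the millions. The dependence of the computational cost on $n$ is the subject of this paper.

\subsection{The Convex Self-Dictionary Model}

Greedy methods~\cite{GV14} run in time linear in $n$. Convex relaxations of row sparsity~\cite{BRRT12,ESV12,EMO12,GL14} are valued for their robustness to noise, but they have $n^2$ variables. We study the relaxation of Gillis and Luce~\cite{GL18}. Assume that $n\ge2$ and that $w_j=\norm{M(:,j)}_1>0$ for all $j$, and let
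\[
\Omega=\{X\in\R_+^{n,n}\mid X_{ii}\le1,\ w_iX_{ij}\le w_jX_{ii}\ \text{for all } i,j\}.
\]
The model is
\begin{equation}\label{eq:model}
F^*=\min_{X\in\Omega}F(X),\qquad
F(X)=\frac1q\sum_{j=1}^n\norm{M(:,j)-MX(:,j)}^q+\mu\,p^T\diag(X).
\end{equation}
Throughout, $\norm\cdot$ is the $\ell_1$ or the $\ell_2$ norm, $q\ge1$ is a fixed constant, $\mu>0$ and $p\in[1,2]^n$. After rescaling $\mu$, this covers any positive $p$ with entries close to one. The \emph{Frobenius model} solved in~\cite{GL18} has the $\ell_2$ norm and $q=2$. The case $q=1$ gives a sum of column norms.

Two parameters enter our bounds. The first is a given number $r\ge1$ with
\[
F^*\le r\mu .
\]
It acts as a rank. For example, suppose that $X_0\in\Omega$ has $k$ nonzero rows, and that the penalty of the Frobenius model is set by the balancing rule $\mu=\norm{M-MX_0}_F^2/p^T\diag(X_0)$ of~\cite{GL18}. Then $r=3k$ is valid. The second parameter is
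\[
N=\sum_{j=1}^n c_j,\qquad c_j=(w_j/w_{\min})^q\ge 1,\qquad w_{\min}=\min_j w_j .
\]
We have $N=n$ for normalized columns, and $N=\Oh(n)$ when the column norms are within a constant factor of one another.

We count operations on real numbers, including $\exp$, $\log$ and uniform random draws. Constants in $\Oh(\cdot)$ may depend on $q$. The notation $\Ot(\cdot)$ also hides a polynomial in $m$, $r$, $1/\delta$, $\log N$ and $\log(2+F(0)/\mu)$, where $\delta$ is the accuracy. In particular, the ratio $F(0)/\mu$, which is large when the noise is small, enters only through its logarithm.

\subsection{Contribution and Outline of the Paper}

Our main result is the following.

\begin{theorem}\label{thm:main}
Let $M$ be nonnegative with no zero column, let $F^*\le r\mu$, and let $0<\delta<1$. There is a randomized algorithm that does the following with probability at least $2/3$.
\begin{enumerate}
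\item[(a)] With $\Ot(N+nN^{1/(2q+1)})$ operations and $\Ot(n)$ memory, it computes a vector with $\Ot(N^{1/(q+1)})$ nonzero entries that is the diagonal of some $X\in\Omega$ with $F(X)\le(1+\delta)F^*$.
\item[(b)] With $\Ot(nN^{1/(q+1)})$ further operations, it lists the nonzero entries of such a matrix $X$.
\end{enumerate}
\end{theorem}

For the Frobenius model with $N=\Oh(n)$, this gives $\Ot(n^{6/5})$ operations for the diagonal, $\Ot(n^{1/3})$ nonzero rows, and $\Ot(n^{4/3})$ operations for the whole solution. The last two exponents are optimal.

\begin{theorem}\label{thm:lower}
Let $p$ be the vector of all ones. Each of the following holds for infinitely many $n$, for some $M\in\R_+^{m,n}$ and $\mu>0$ with $m=\Oh(\log n)$, $F^*\le3\mu$ and $F(0)/\mu\le n^{\Oh(1)}$.
\begin{enumerate}
\item[(a)] The columns of $M$ sum to one, and every $X\in\Omega$ with $F(X)\le1.04\,F^*$ has at least $k$ nonzero rows and $nk$ nonzero entries. Here $k=c\,n^{1/(q+1)}/\log^2n$, and $c>0$ depends only on $q$.
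\item[(b)] The columns of $M$ are not normalized, and every $X\in\Omega$ with $F(X)\le1.04\,F^*$ has at least $n^2/20$ nonzero entries.
\end{enumerate}
\end{theorem}

To our knowledge, no subquadratic worst-case bound for solving~\eqref{eq:model} to relative accuracy was known. The polynomial hidden in Theorem~\ref{thm:main} has high degree, and we do not claim that the algorithm is faster than existing codes on present data sets. The paper proceeds in three steps:
\begin{itemize}
\item In section~\ref{sec:zono}, we rewrite~\eqref{eq:model} as the problem of fitting a zonotope to the data.
\item In section~\ref{sec:alg}, we prove Theorem~\ref{thm:main}. The key is an inequality specific to self dictionaries (Lemma~\ref{lem:floor}). A column can reach far beyond the current zonotope only if it is itself badly reconstructed, and the objective function limits the number of such columns.
\item In section~\ref{sec:lower}, we prove Theorem~\ref{thm:lower}. We also show that a smaller exponent, even for normalized inputs that have a good sparse solution, would beat exhaustive search for a hitting set problem.
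\end{itemize}

\section{Equivalence with a Zonotope Fitting Problem}\label{sec:zono}

Let $\sigma=w_{\min}(q\mu)^{-1/q}$, and let $A$ have columns $a_j=\sigma M(:,j)/w_j$. They are nonnegative and have $\ell_1$ norm $\sigma$. For $y\in\R_+^n$, define a zonotope, its support function and its distance to $a_j$ by
\[
Z(y)=\{Ax\mid0\le x\le y\},\qquad h_y(u)=\sum_iy_i(u^Ta_i)_+,\qquad d_j(y)=\min_{z\in Z(y)}\norm{a_j-z},
\]
where $t_+=\max\{t,0\}$. If $B$ denotes the unit ball of the dual norm, then
\begin{equation}\label{eq:dual}
d_j(y)=\max_{u\in B}\ u^Ta_j-h_y(u).
\end{equation}
We write $e_i$ for the unit vectors, and set
\[
\Phi(y)=\sum_jc_jd_j(y)^q+p^Ty,\qquad\Phi^*=\min_{y\in[0,1]^n}\Phi(y).
\]

\begin{lemma}\label{lem:equiv}
For $y\in[0,1]^n$, the minimum of $F(X)$ over the matrices $X\in\Omega$ with diagonal $y$ is $\mu\Phi(y)$. Hence $\Phi^*=F^*/\mu\le r$.
\end{lemma}
\begin{proof}
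Fix $j$ and put $x_i=w_iX_{ij}/w_j$. The constraints on column $j$ become $0\le x\le y$ and $x_j=y_j$, and its error term becomes $\mu c_j\norm{a_j-Ax}^q$. The constraint $x_j=y_j$ can be dropped, by an argument adapted from~\cite[Th.~2]{GL18}. If $x_j<y_j$, replace $x$ by $(1-t)x+te_j$ with $t=(y_j-x_j)/(1-x_j)\in[0,1]$. The new vector satisfies all constraints, and its residual is multiplied by $1-t$.
\end{proof}

Our algorithm will exceed the bound $y\le1$ slightly. Dividing $y$ by a constant is not a safe remedy, because the residuals can be much smaller than the columns. We use the following repair instead.

\begin{lemma}\label{lem:repair}
Let $\beta>0$ and $y\in[0,1+\beta]^n$. With $\Oh(mn(1+\norm y_1))$ operations, one can compute $\bar y\in[0,1]^n$ with $\Phi(\bar y)\le(1+2m\beta)^q\Phi(y)$ and at most twice as many nonzero entries as $y$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:repair}.
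\end{proof}

\section{A Subquadratic Method}\label{sec:alg}

We minimize $\Phi$ by sparse multiplicative updates of $y$, while keeping $y$ above a small vector that we call a floor. After discussing earlier methods, we construct floors, use them to estimate distances to $Z(y)$, and analyze the updates.

\subsection{Related Work}

The incremental subgradient method of Bittorf et al.~\cite{BRRT12}, the splitting methods of~\cite{ESV12,EMO12} and the fast gradient method of~\cite{GL18} all maintain $n$-by-$n$ iterates. For large images, the data are first reduced by clustering in~\cite{EMO12,GL18}; see~\cite{Miz25} for more recent work on data reduction. Theorem~\ref{thm:lower}(a) limits every approach of this kind. In the worst case, a preselected dictionary needs about $n^{1/3}$ columns to come within $4\%$ of the optimum of the Frobenius model.

Nguyen, Fu and Wu~\cite{NFW21} apply the Frank--Wolfe method to a related model. They prove that it uses memory linear in $n$ for near-separable data, under conditions on the noise and in the absence of repeated pure columns. Each of their iterations still evaluates $n^2$ gradient entries. Mizutani~\cite{Miz24} solves a linear programming variant by row and column generation. His optimality test uses the decoupling of the columns for a fixed diagonal, and prices a column $a_i$ by a sum of terms $(u^Ta_i)_+$. We use both ideas.

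We also borrow several general tools: the approximation of a zonotope by sampling its generators~\cite{BLM89}, exponentiated gradient updates~\cite{KW97}, the use of one random threshold to decide which weights to update~\cite{KY14}, and random truncation of a sequence of increasingly accurate estimates~\cite{RG15}. Their cost depends on how large $u^Ta_i$ can be compared with $h_y(u)$. The next subsection controls this ratio.

\subsection{Floors and the Self-Dictionary Inequality}

Let $R=4r$, and let $0<\gamma\le(mR)^{-2}$ be a parameter with $1/\gamma=\Ot(1)$, to be fixed in section~\ref{sec:cost}. Define the scales
\[
t_k=(2^{-k}R)^{1/q}\quad(0\le k\le\bar k),\qquad\bar k=\lceil\log_2(RN/\gamma)\rceil,\qquad\tau=t_{\bar k}.
\]
Then $\gamma/2\le N\tau^q\le\gamma$, so residuals below $\tau$ are negligible. Let also
\[
K(t)=\max\{1,t^{-q/(q+1)}\},\qquad\rho=\tau^{(q+1)/(2q+1)}.
\]
These satisfy
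\begin{equation}\label{eq:params}
\tau\le\rho\le\tau^{1/(q+1)},\qquad K(\tau)=\Ot(N^{1/(q+1)}),\qquad K(\rho)=\rho/\tau=\Ot(N^{1/(2q+1)}).
\end{equation}
A \emph{floor} for $A$ is a pair of vectors $b\in[\gamma/n,1]^n$ and $\omega\in[1,\infty)^n$ such that
\[
\norm b_1\le2\gamma R,\qquad\norm\omega_1\le n(2+\rho/\tau)+R\tau^{-q},
\]
and
\begin{equation}\label{eq:floor}
u^Ta_i\le\frac2\gamma\min\{K(t),\omega_i\}\,\bigl(h_b(u)+t\bigr)\qquad\text{for all } i,\ u\in B,\ t\ge\tau .
\end{equation}
Any rough solution, together with estimates of its residuals, yields a floor.

\begin{lemma}\label{lem:floor}
Let $z,f\in\R_+^n$ satisfy $\norm z_1+\sum_if_i^q\le R$ and $d_i(2z)\le f_i+\rho$ for all $i$. Then
\[
b_i=\gamma\,(z_i+f_i^q+1/n),\qquad\omega_i=1+(f_i+\rho)/\tau
\]
define a floor for $\theta A$, for every $\theta\in[1,2]$.
\end{lemma}
\begin{proof}
We have $\norm b_1\le\gamma(R+1)\le2\gamma R\le1$. The bound on $\norm\omega_1$ follows from $f_i/\tau\le1+(f_i/\tau)^q$. From now on, $a_i$ and $h$ refer to the matrix $\theta A$, for which all distances are at most doubled. Fix $i$, $u\in B$ and $t\ge\tau$.

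Viewing $a_i$ as a data point and using~\eqref{eq:dual}, we get
\begin{equation}\label{eq:asdata}
u^Ta_i\le2h_z(u)+2(f_i+\rho)\le\tfrac2\gamma h_b(u)+2(f_i+\rho).
\end{equation}
Viewing $a_i$ as a generator of $Z(b)$, we get
\begin{equation}\label{eq:asatom}
\gamma f_i^q\,u^Ta_i\le h_b(u).
\end{equation}
Since $f_i+\rho\le\omega_it$, inequality~\eqref{eq:asdata} gives the bound in~\eqref{eq:floor} with $\omega_i$. Now let $K=K(t)$. If $f_i^q\ge1/K$, then~\eqref{eq:asatom} gives $u^Ta_i\le Kh_b(u)/\gamma$. Otherwise $f_i<K^{-1/q}\le Kt$. Also $\rho\le t^{1/(q+1)}\le Kt$ by~\eqref{eq:params}. Thus~\eqref{eq:asdata} gives $u^Ta_i\le\frac2\gamma h_b(u)+4Kt$, and $4\le2/\gamma$.
\end{proof}

\subsection{Approximate Projection on $Z(y)$}

Above a floor, about $K(t)$ generators describe $Z(y)$ at scale $t$. We store $y$ in a binary tree of partial sums. Changing an entry, or drawing an index $i$ with probability $y_i/\norm y_1$, then takes $\Oh(\log n)$ operations.

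\begin{lemma}\label{lem:sample}
Let $(b,\omega)$ be a floor, $b\le y\le2$, $t\ge\tau$ and $0<\varphi<1/2$. With $\Ot((1+\norm y_1)K(t)\log(1/\varphi))$ operations, one can draw $\tilde y\ge0$, with at most that many nonzero entries and $\norm{\tilde y}_1\le4n$, such that with probability at least $1-\varphi$,
\begin{gather}
h_y(u)-\gamma t/3\le h_{\tilde y}(u)\le(1+\gamma)h_y(u)+\gamma t/3\quad\text{for all }u\in B,\label{eq:s1}\\
\tilde y_i\le(1+\gamma)y_i+\gamma\quad\text{for all }i,\qquad p^T\tilde y\le(1+\gamma)p^Ty+\gamma.\label{eq:s2}
\end{gather}
\end{lemma}

\begin{lemma}\label{lem:proj}
Let $\tilde y\ge0$ have $s$ nonzero entries and $\norm{\tilde y}_1\le4n$. For any $j$, one can compute with $\Ot(1+s)$ operations a vector $u\in B$ and a vector $0\le x\le\tilde y$ such that
$\norm{a_j-Ax}\le u^Ta_j-h_{\tilde y}(u)+\gamma\tau/3$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:proj}. They give a procedure $\Test(y,j,t)$: draw $\tilde y$ by Lemma~\ref{lem:sample}, compute $u$ by Lemma~\ref{lem:proj}, and return $u$ and $d=u^Ta_j-h_{\tilde y}(u)-\gamma t/3$. If~\eqref{eq:s1} holds, then
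\begin{equation}\label{eq:test}
u^Ta_j\ge h_y(u)+d\qquad\text{and}\qquad d_j\bigl((1+\gamma)y\bigr)\le d+\gamma t .
\end{equation}
The first inequality is the left side of~\eqref{eq:s1}. For the second, the right side of~\eqref{eq:s1} and~\eqref{eq:dual} give $d_j((1+\gamma)y)\le d_j(\tilde y)+\gamma t/3$, and Lemma~\ref{lem:proj} gives $d_j(\tilde y)\le d+2\gamma t/3$.

The whole algorithm calls Lemma~\ref{lem:sample} at most $\Ot(N)$ times, a bound independent of $\varphi$. We choose $\varphi$ so that all calls succeed with probability $0.99$; then $\log(1/\varphi)=\Ot(1)$. In the analysis, we replace any failed sample by $\tilde y=y$ and charge nothing for processing it. The modified process always satisfies \eqref{eq:s1}--\eqref{eq:test}, and it agrees with the real one with probability at least $0.99$.

\subsection{Multiplicative Updates}

Each iteration of Algorithm~\ref{alg} examines one random column at finer and finer scales, until it is found to lie outside $Z(y)$. Fine scales are expensive, so they are reached with small probability, and the update is enlarged to compensate. The parameters are
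\[
G=\frac{2qR}{\gamma^2},\qquad\eta=\frac{\gamma^2}{qG},\qquad T=\Bigl\lceil\frac{NR\log(2n/\gamma)}{\eta\gamma}\Bigr\rceil=\Ot(N).
\]

\begin{algorithm}[ht]
\caption{Sparse multiplicative updates above a floor}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $A$, $c$, $p$ and a floor $(b,\omega)$.
\ENSURE A vector $z$ with $b\le z\le(1+\gamma)^2$.
\STATE $y\leftarrow b$; draw $T'$ uniformly from $\{0,\dots,T-1\}$;
\FOR{$T'$ iterations}
\STATE Draw $j$ with probability $c_j/N$, and $\xi,\zeta$ uniformly from $[0,1]$; $\hat g\leftarrow0$;
\FOR{$k=1,\dots,\bar k$, as long as $\xi\le1/K(t_k)$}
\STATE $(u,d)\leftarrow\Test(y,j,t_k)$;
\IF{$d\ge t_k$}
\STATE $d\leftarrow\min\{d,t_{k-1}\}$; \ $\lambda\leftarrow qd^q/(d+\gamma u^Ta_j)$; \label{line:trunc}
\STATE For each $i$ with $\zeta\le\pi_i:=\min\{1,K(t_k)d^q\omega_i\}$, set $\hat g_i\leftarrow\lambda(u^Ta_i)_+K(t_k)/\pi_i$; \label{line:upd}
\STATE Leave the loop over $k$;
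\ENDIF
\ENDFOR
\STATE $v\leftarrow\hat g-(p_j/c_j)e_j$;
\STATE For each $i$ with $v_i\ne0$, replace $y_i$ by the point of $[b_i,1+\gamma]$ nearest to $y_i\exp(\eta v_i)$;
\ENDFOR
\STATE $z\leftarrow(1+\gamma)y$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:mwu}
Suppose that $\Phi^*\le r$. Algorithm~\ref{alg} takes $\Ot(N+\norm\omega_1)$ operations in expectation. With probability $1-\Oh(\sqrt\gamma)$, its output satisfies $\Phi(z)\le\Phi^*+mR\sqrt\gamma$.
\end{lemma}

\begin{proof}
Let $y^*\in[0,1]^n$ attain $\Phi^*$, and let $\hat y=\max\{(1+\gamma)y^*,b\}$, entrywise.

\emph{One iteration.} Imagine that the tests at all scales are run, whatever the value of $\xi$. Let $k$ be the first scale at which $d\ge t_k$, let $u,d,\lambda$ be the values after line~\ref{line:trunc}, and put
\[
\ell=d^q,\qquad g_i=\lambda(u^Ta_i)_+ .
\]
If there is no such scale, put $\ell=0$ and $g=0$. Since $K(t_k)$ is nondecreasing in $k$, the algorithm reaches scale $k$ exactly when $\xi\le1/K(t_k)$. So the mean of $\hat g$ over $\xi$ and $\zeta$ is $g$. We claim that
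\begin{align}
\min\{R,d_j((1+\gamma)y)^q\}&\le(1+\gamma)^q(\ell+\tau^q),\label{eq:f1}\\
g^T(\hat y-y)&\ge\ell-(1+\gamma)^qd_j(y^*)^q,\label{eq:f2}\\
g^Ty\le q\ell/\gamma,&\qquad 0\le\hat g_i\le G\quad\text{for all }i.\label{eq:f3}
\end{align}
If no scale has $d\ge t_k$, the last test gives $d_j((1+\gamma)y)\le(1+\gamma)\tau$, and all three claims hold. Assume now that $k$ exists, so that $t_k\le d\le t_{k-1}$.

If line~\ref{line:trunc} does not decrease $d$, then~\eqref{eq:test} gives $d_j((1+\gamma)y)\le(1+\gamma)d$. If it does and $k\ge2$, the test at scale $t_{k-1}=d$ gives the same bound. If it does and $k=1$, then $\ell=R$. This proves~\eqref{eq:f1}.

Let $\alpha=u^Ta_j$ and $d^*=d_j(y^*)$. By~\eqref{eq:test}, $h_y(u)\le\alpha-d$; in particular $\alpha>0$ and $\lambda\le qd^{q-1}$. By~\eqref{eq:dual}, $h_{\hat y}(u)\ge(1+\gamma)(\alpha-d^*)$. Therefore
\[
g^T(\hat y-y)=\lambda\bigl(h_{\hat y}(u)-h_y(u)\bigr)\ge\lambda\bigl(d+\gamma\alpha-(1+\gamma)d^*\bigr)\ge qd^q-qd^{q-1}(1+\gamma)d^* .
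\]
Young's inequality $qd^{q-1}t\le(q-1)d^q+t^q$, with $t=(1+\gamma)d^*$, gives~\eqref{eq:f2}.

Next, $g^Ty=\lambda h_y(u)\le\lambda\alpha\le q\ell/\gamma$. Since $h_b(u)+t_k\le h_y(u)+d\le\alpha$, inequality~\eqref{eq:floor} gives
\[
g_i\le2q\gamma^{-2}\,\ell\,\min\{K(t_k),\omega_i\}.
\]
If $\pi_i<1$, it follows that $\hat g_i\le g_i/(\ell\omega_i)\le2q\gamma^{-2}$. If $\pi_i=1$, it follows that $\hat g_i\le2q\gamma^{-2}\ell K(t_k)^2$. For $t_k\ge1$ we have $\ell K(t_k)^2=\ell\le R$. For $t_k<1$ we use $\ell\le2t_k^q$ and get $\ell K(t_k)^2\le2t_k^{q(q-1)/(q+1)}\le2$. This proves~\eqref{eq:f3}.

\emph{Potential function.} Let
\[
V(y)=\sum_i\bigl(\hat y_i\log(\hat y_i/y_i)-\hat y_i+y_i\bigr)\ge0 .
\]
Initially, $V(b)\le\norm{\hat y}_1\log(2n/\gamma)\le R\log(2n/\gamma)$. The $i$th term of $V$ is convex in $y_i$ and smallest at $\hat y_i\in[b_i,1+\gamma]$, so moving $y_i$ to the nearest point of this interval does not increase it. Since $|\eta v_i|\le1$, we have $\exp(\eta v_i)\le1+\eta v_i+\eta^2v_i^2$. The next iterate $y^+$ thus satisfies
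\[
V(y^+)-V(y)\le-\eta\,v^T(\hat y-y)+\eta^2\sum_iy_iv_i^2 .
\]
Define $\Psi(y)=N\,\E[\ell\mid y]+p^Ty$ and $\hat\Phi=(1+\gamma)^q\Phi^*+4\gamma R$. The mean of $(p_j/c_j)e_j$ is $p/N$, and $p^T\hat y\le(1+\gamma)p^Ty^*+4\gamma R$. Hence~\eqref{eq:f2} gives
\[
\E[v^T(\hat y-y)\mid y]\ge(\Psi(y)-\hat\Phi)/N .
\]
By~\eqref{eq:f3}, $\sum_iy_iv_i^2\le G\,\hat g^Ty+2p_jy_j/c_j$, and the conditional mean of the right side is at most $qG\Psi(y)/(\gamma N)$. With our choice of $\eta$,
\[
\E[V(y^+)-V(y)\mid y]\le-\frac\eta N\bigl((1-\gamma)\Psi(y)-\hat\Phi\bigr).
\]
Let $y^0,y^1,\dots$ be the iterates of a run of length $T$. Summing over this run gives
\begin{equation}\label{eq:avg}
\frac1T\sum_{l=0}^{T-1}\E\,\Psi(y^l)\le\frac{\hat\Phi+\gamma}{1-\gamma}=\Phi^*+\Oh(\gamma R).
\end{equation}

\emph{Accuracy.} Since $c_j\ge1$ and $N\tau^q\le\gamma$, inequality~\eqref{eq:f1} gives, for $z=(1+\gamma)y$,
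\[
\min\{R,\Phi(z)\}\le\sum_jc_j\min\{R,d_j(z)^q\}+p^Tz\le(1+\gamma)^q(\Psi(y)+\gamma).
\]
By~\eqref{eq:avg}, the output satisfies $\E\min\{R,\Phi(z)\}\le\Phi^*+\Oh(\gamma R)$. On the other hand $z\le1+3\gamma$, so Lemma~\ref{lem:repair} gives $\Phi(z)\ge(1+6m\gamma)^{-q}\Phi^*\ge\Phi^*-6qm\gamma R$. Thus $\min\{R,\Phi(z)\}-\Phi^*+6qm\gamma R$ is nonnegative, with mean $\Oh(m\gamma R)$. By Markov's inequality, it is at most $mR\sqrt\gamma$ with probability $1-\Oh(\sqrt\gamma)$. In that event the minimum equals $\Phi(z)$, because $\Phi^*+mR\sqrt\gamma\le r+1<R$.

\emph{Operations.} A test at scale $t_k$ costs $\Ot((1+\norm y_1)K(t_k))$ and is run with probability at most $1/K(t_k)$. If the indices are sorted once by decreasing $\omega_i$, those selected in line~\ref{line:upd} form a prefix. Their mean number over $\xi$ and $\zeta$ is $\sum_i\pi_i/K(t_k)\le\ell\norm\omega_1$. Given $y$, the expected cost of an iteration is therefore
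\[
\Ot\bigl((1+\Psi(y))(1+\norm\omega_1/N)\bigr).
\]
Summing with~\eqref{eq:avg} and $T=\Ot(N)$ completes the proof.
\end{proof}

\subsection{Computational Cost and Proof of Theorem~\ref{thm:main}}\label{sec:cost}

\emph{From relative to additive error.} Let $\epsilon=\delta/(2qm)$. If $\Phi^*\le\epsilon$, every point of $Z(y^*)$ has norm at most $\sigma\epsilon\le m\epsilon\norm{a_j}$ for each $j$. Hence $\Phi^*\ge(1-m\epsilon)^q\Phi(0)\ge(1-\delta/2)\Phi(0)$. So if $\Phi(0)\le\epsilon$, we return $X=0$. Otherwise $\Phi^*\ge\epsilon/2$, and an additive error of $\delta\epsilon/2$ in $\Phi$ suffices. Set
\[
S=\lceil\log_2(2+\Phi(0))\rceil,\qquad\gamma=c_0\Bigl(\frac{\delta\epsilon}{mRS}\Bigr)^2,
\]
where $c_0>0$ is a sufficiently small constant depending on $q$.

\emph{Finding floors.} Algorithm~\ref{alg} needs a floor, and Lemma~\ref{lem:floor} needs a rough solution. We obtain both by continuation. For $l=0,\dots,S$, let $A_l=2^{(l-S)/q}A$, and let $\Phi_l$ be the corresponding objective function. Going from $l$ to $l+1$ amounts to halving $\mu$. We have $\Phi_l\le\Phi_S=\Phi$, so $\Phi_l^*\le r$. Since $\Phi_0(0)\le1$, Lemma~\ref{lem:floor} with $z=0$ and $f_i=\norm{A_0(:,i)}$ gives a floor for $A_0$.

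At stage $l$, we run Algorithm~\ref{alg} on $A_l$. With probability $1-\Oh(\sqrt\gamma)$, it returns $z$ with $\Phi_l(z)\le\Phi_l^*+mR\sqrt\gamma\le R$. If $l<S$, we call $\Test(z,i,\rho)$ for every $i$, and let $f_i$ be the positive part of the number returned. By~\eqref{eq:dual} and~\eqref{eq:test},
\[
f_i\le d_i(z),\qquad d_i(2z)\le f_i+\rho .
\]
In particular, $\norm z_1+\sum_if_i^q\le\Phi_l(z)\le R$. Lemma~\ref{lem:floor} with $\theta=2^{1/q}$ now gives a floor for $A_{l+1}$.

The $n$ tests cost $\Ot(nK(\rho))$, and Algorithm~\ref{alg} costs $\Ot(N+n\rho/\tau)$ in expectation. The value of $\rho$ balances these terms. By~\eqref{eq:params}, each stage costs $\Ot(N+nN^{1/(2q+1)})$, as long as no stage has failed. All stages succeed with probability $1-\Oh(S\sqrt\gamma)\ge0.99$. We abort the run if it exceeds $100$ times the bound on the expected total cost, which adds at most $0.01$ to the failure probability.

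\emph{The diagonal.} Let $z$ be the output of stage $S$, and draw $\tilde y$ from $z$ by Lemma~\ref{lem:sample} with $t=\tau$. It has $\Ot(N^{1/(q+1)})$ nonzero entries. By~\eqref{eq:dual} and~\eqref{eq:s1}, $d_j(\tilde y)\le d_j(z)+\gamma\tau$. Convexity gives
\begin{equation}\label{eq:conv}
(d+\gamma\tau)^q\le(1+\gamma)^{q-1}(d^q+\gamma\tau^q)\qquad\text{for }d\ge0 .
\end{equation}
Together with~\eqref{eq:s2}, this shows that $\Phi(\tilde y)\le\Phi(z)+\Oh(\gamma R)$ and $\tilde y\le1+8\gamma$. Lemma~\ref{lem:repair} then yields $\bar y\in[0,1]^n$, with $\Ot(N^{1/(q+1)})$ nonzero entries and $\Phi(\bar y)\le\Phi^*+\Oh(mR\sqrt\gamma)$. At any time, we store only $A$ and $\Ot(1)$ vectors of length $n$. By Lemma~\ref{lem:equiv} and the choice of $\gamma$, this proves~(a).

\emph{The matrix.} Apply Lemma~\ref{lem:proj} to $\bar y$ and each $j$, at a total cost of $\Ot(nN^{1/(q+1)})$. This gives vectors $0\le x\le\bar y$ with $\norm{a_j-Ax}\le d_j(\bar y)+\gamma\tau$. The proof of Lemma~\ref{lem:equiv} turns them into a matrix $X\in\Omega$ with diagonal $\bar y$. By~\eqref{eq:conv}, $F(X)/\mu\le\Phi^*+\Oh(mR\sqrt\gamma)\le\Phi^*+\delta\epsilon/2$. This proves~(b). \qed

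\section{Lower Bounds}\label{sec:lower}

In this section, $p$ is the vector of all ones, and the rows of $M$ are numbered from $0$.

\subsection{Proof of Theorem~\ref{thm:lower}}

We use two groups of columns. The first forces the diagonal to be spread over $s$ rows, and the second must then use most of these rows.

Let $\theta=1/25$, $s=2^D\ge128$ and $m=2D+1$. Split the coordinates $1,\dots,2D$ into $D$ pairs. Let $v_1,\dots,v_s$ be the uniform probability vectors on the sets that contain one coordinate from each pair. Let $\bar v$ be their average, and put
\[
v_i'=(1-1/s)e_0+v_i/s,\qquad q\mu=s/\theta,\qquad L=\lceil3\theta^{-2}(sm^2/\theta)^q\rceil .
\]
The matrix $M$ consists of $e_0,v_1,\dots,v_s$, of $L$ copies of each $v_i'$, and of $Ls$ copies of $\bar v$. Its columns sum to one, and $n=2Ls+s+1$ is of order $s^{q+1}\log^{2q}s$.

Give weight $1$ to $e_0$ and $1/s$ to each $v_i$. Then all columns except $v_1,\dots,v_s$ are reconstructed exactly, and these have residuals of norm at most one. By Lemma~\ref{lem:equiv}, $F^*/\mu\le2+\theta$.

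Now let $X\in\Omega$ satisfy $F(X)\le(1+\theta)F^*$, so that $F(X)/\mu\le2+4\theta\le3$. Call a column of $M$ \emph{good} if its residual has $\ell_1$ norm less than $\theta/(sm)$. Any other column has a residual with $\norm\cdot\ge\theta/(sm^2)$. So at most $3q\mu(sm^2/\theta)^q\le\theta Ls$ columns are not good. Hence at least $(1-\theta)s$ of the vectors $v_i'$ have a good copy, and at least $(1-\theta)Ls$ copies of $\bar v$ are good.

Let $y_0$ and $y_i$ be the diagonal entries of $X$ at $e_0$ and $v_i$. Let $y_i'$ and $Y$ be the sums of the diagonal entries at the copies of $v_i'$ and of $\bar v$. Consider a good copy of $v_i'$. Its coordinate $0$ shows that
\begin{equation}\label{eq:apex}
y_0+\sum_ly_l'\ge1-1/s-\theta\ge1-2\theta .
\end{equation}
We claim that also $y_i+y_i'/s\ge(1-\theta)/s$. To see this, ignore coordinate $0$. The column $v_i$ and the copies of $v_i'$ contribute a mass of at most $y_i+y_i'/s$ to the reconstruction, while the target has mass $1/s$. Let $o$ be the mass contributed by all other columns. At least $o/D$ of it lies outside the support of $v_i$. If the claim failed, the residual would have $\ell_1$ norm at least $(\theta/s-o)_++o/D\ge\theta/(sD)$, and the copy would not be good.

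Summing the claim over the indices $i$ that have a good copy, we obtain
\[
\sum_{i\ge1}\min\{y_i,1/s\}\ge(1-\theta)^2-3/s\ge1-3\theta .
\]
The trace of $X$ is at most $2+4\theta$. With~\eqref{eq:apex}, this leaves
\[
Y+\sum_{i\ge1}(y_i-1/s)_+\le9\theta .
\]
Finally, consider a good copy of $\bar v$ whose column in $X$ uses $k$ of the vectors $v_i$. Outside coordinate $0$, its reconstruction has mass at least $1-\theta$, and at most $k/s+9\theta+3/s$. Hence $k\ge(1-11\theta)s\ge s/2$. So $X$ has at least $s/2$ nonzero rows, and at least $(1-\theta)Ls^2/2\ge ns/5$ nonzero entries. This proves~(a).

For~(b), merge the copies of $v_i'$ and of $\bar v$ in groups of $L$ identical columns, and replace each group by one column multiplied by $L^{1/q}$. Now $n=3s+1$, and the merged columns have $c_j=L$. The change of variables in Lemma~\ref{lem:equiv} preserves the diagonal and the zero pattern of $X$. The argument above therefore applies to the normalized columns, with column $j$ counted $c_j$ times. It shows that at least $(1-\theta)s$ columns of $X$ have $s/2$ or more nonzero entries, and $(1-\theta)s^2/2\ge n^2/20$. In both parts, $F(0)/\mu\le N\le n^{\Oh(1)}$. \qed

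\subsection{Inputs with a Sparse Solution}

Theorem~\ref{thm:lower} concerns the size of the output. The same exponent appears when a short output exists. Consider the following unbalanced form of the hitting set problem of~\cite{AVW16}: given subsets $P_1,\dots,P_s$ of a universe of size $D$, and at most $s^{q+1}$ further subsets $Q$, decide whether every $Q$ contains some $P_i$. Exhaustive search takes $\Oh(s^{q+2}D)$ operations. For $q=1$, the problem includes the $\forall\forall\exists$ orthogonal vectors problem of~\cite{BC19}. We state our result as a reduction and assume no hardness hypothesis. (The fixed-width exponential time hypotheses often invoked for such problems have been refuted; see~\cite{MIT26}.)

\begin{theorem}\label{thm:hs}
Let $0<\varepsilon\le1/(q+1)$. Consider nonnegative inputs whose columns sum to one, and for which some $X\in\Omega$ with $\Oh(mn)$ nonzero entries has $F(X)\le4\mu$. Suppose that, on such inputs, an algorithm lists the nonzero entries of some $X\in\Omega$ with $F(X)\le8\mu$, with probability $2/3$ and in $n^{1+1/(q+1)-\varepsilon}m^{\Oh(1)}$ operations. Then the hitting set problem above has a randomized algorithm with $s^{q+2-(q+1)\varepsilon}(D\log s)^{\Oh(1)}$ operations.
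\end{theorem}
\begin{proof}
Let $s\ge2$, and call $P_i$ a \emph{witness} for $Q$ if $P_i\subseteq Q$. Let $m=D+2+2l$ and $n'=\lceil Cs^{q+1}m^{2q+1}\rceil$. Here $C$ is a large constant, and $l=\Oh(\log(sD))$ is chosen so that $2^l\ge2n'$.

In one round, take the sets $Q$ with no known witness, and repeat them equally often to get between $n'$ and $2n'$ copies. Add $l$ pairs of new elements to the universe. Tag each copy with one element from each pair, using different tags for different copies, so that no copy contains another. Add a further element $*$ to all copies and to all $P_i$.

The rows of $M$ are indexed by $0$ and the enlarged universe. Its columns are the unit vectors other than $e_*$, the vectors $\mathbf 1_{P_i}/m$, and a vector $\mathbf 1_Q/(ms)$ for each copy $Q$. In the last two kinds, coordinate $0$ is set so that the column sums to one. Let $q\mu=s+m$.

Suppose that every $Q$ has a witness. Give weight $1$ to $e_0$, $1/(ms)$ to the other unit vectors, and $1/s$ to the column of each $P_i$. Each copy is reconstructed exactly from one witness and the unit vectors. For the remaining columns, use only the diagonal entry. This solution has $\Oh(mn)$ nonzero entries and value at most $4\mu$.

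Let $X$ be any solution of value at most $8\mu$, and suppose that the column $j$ of a copy $Q$ uses no witness. Every other column that it uses and that has a positive entry at $*$ has an equal entry at some element outside $Q$. So the residual has $\ell_1$ norm at least $(1-X_{jj})/(ms)$. At most $16$ columns have $X_{jj}>1/2$. Hence at most $16+8(s+m)(2m^2s)^q\le n'/2$ copies use no witness. Scanning the nonzero entries of $X$ thus reveals witnesses for at least half of the remaining sets.

Run $\Oh(\log s)$ rounds, stopping each call at its operation bound, and accept if every $Q$ has a verified witness. A negative instance is never accepted, and a positive one is accepted with probability at least $2/3$. Since $n=s^{q+1}m^{\Oh(1)}$, the cost is as stated.
\end{proof}

\section{Conclusion and Further Work}

For nonnegative data with comparable column norms, writing down a near-optimal solution of the Frobenius self-dictionary model takes $n^{4/3}$ operations in the worst case, up to logarithms and a polynomial in $m$, $r$ and $1/\delta$. Up to the same factors, the diagonal of such a solution can be found with $n^{6/5}$ operations and linear memory. The saving comes from the fact that each column of the dictionary must itself be reconstructed.

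We have no superlinear lower bound for computing the diagonal, and we do not know whether $6/5$ is optimal. The bottleneck is finding the few badly reconstructed columns when a floor is built. It also remains to reduce the dependence on $m$, $r$ and $1/\delta$, and to test numerically whether a diagonal bounded below in terms of the residuals, as in Lemma~\ref{lem:floor}, helps simpler solvers.

\appendix

\section{Proof of Lemma~\ref{lem:repair}}\label{app:repair}

Let $I=\{i\mid y_i>1\}$, so that $|I|\le\norm y_1$. For $i\in I$, let $\nu(i)\ne i$ be the index of a column nearest to $a_i$. Define, entrywise,
\[
\bar y=\min\Bigl\{1,\ y+\beta\sum_{i\in I}e_{\nu(i)}\Bigr\}.
\]
The bounds on the cost and on the support are immediate, and $p^T\bar y\le(1+2\beta)p^Ty$. It remains to show that $d_j(\bar y)\le(1+2m\beta)d_j(y)$. This inequality is invariant under scaling of $A$, so assume $\sigma=1$.

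If $j\in I$, then $d_j(\bar y)=0$. Otherwise, let $0\le x\le y$ attain $d=d_j(y)$, and put $E=\norm{a_j-Ax}_1\in[d,md]$. Since the columns sum to one, $\sum_ix_i\le1+E$. There are three cases.
\begin{itemize}
\item If $x\le1$, then $x\le\bar y$.
\item If $E\ge1/2$, use $x/(1+\beta)\le\bar y$. Its residual has norm at most $d+\beta\le d+2\beta E$.
\item Otherwise $E<1/2$, and $x_i>1$ for some $i\in I$, so $i\ne j$. Then $\norm{x-e_i}_1=\sum_lx_l-1\le E$. This gives $\norm{a_j-a_i}\le d+E\le2E$, hence $\norm{a_{\nu(i)}-a_i}\le2E$. Move the excess $x_i-1\le\beta$ from entry $i$ to entry $\nu(i)$. All entries other than $i$ are still at most $E$, so the new vector is at most $\bar y$. Its residual has norm at most $d+2\beta E$.
\end{itemize}
In each case $d_j(\bar y)\le d+2\beta E\le(1+2m\beta)d$. \qed

\section{Sampling and Projection}\label{app:proj}

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
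Draw $s$ independent indices with probabilities $y_i/\norm y_1$. Let $y'$ be the vector of their counts multiplied by $\norm y_1/s$, and let $\tilde y=y'/(1-\gamma/4)$. Then $\norm{\tilde y}_1\le2\norm y_1\le4n$.

We use the Chernoff bound in the following form. If $W$ is a sum of independent variables with values in $[0,H]$ and $\E W\le U$, then $|W-\E W|\le\gamma U/8$, except with probability at most $2\exp(-\gamma^2U/(192H))$.

For fixed $u\in B$, take $W=h_{y'}(u)$ and $U=h_y(u)+t$. Since $h_b\le h_y$, inequality~\eqref{eq:floor} allows $H=2K(t)\norm y_1U/(\gamma s)$. So the failure probability is at most
\[
2\exp\Bigl(-\frac{\gamma^3s}{384\,K(t)\norm y_1}\Bigr).
\]
The same bound holds for $W=y_i'$ with $U=y_i+1$, and for $W=p^Ty'$ with $U=p^Ty+1$.

Both $h_y$ and $h_{y'}$ are $2n\sigma$-Lipschitz in the dual norm. Take a net of $B$ of radius $\gamma t/(48n\sigma)$, with at most $(1+96n\sigma/(\gamma t))^m$ points. Since $\sigma\le m\Phi(0)^{1/q}$ and $t\ge\tau$, the logarithm of this number is $\Ot(1)$. So some $s=\Ot((1+\norm y_1)K(t)\log(1/\varphi))$ makes all the above estimates hold, for every point of the net, with probability at least $1-\varphi$.

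Moving from $u\in B$ to a nearest point of the net changes each support function by at most $\gamma t/24$. Therefore
\[
|h_{y'}(u)-h_y(u)|\le\tfrac\gamma4\bigl(h_y(u)+t\bigr)\qquad\text{for all }u\in B .
\]
Dividing by $1-\gamma/4$ gives~\eqref{eq:s1}, and~\eqref{eq:s2} follows in the same way.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:proj}]
The function $\psi(u)=u^Ta_j-h_{\tilde y}(u)$ is concave. Let $x(u)_i=\tilde y_i$ if $u^Ta_i>0$, and $x(u)_i=0$ otherwise. Then $g(u)=a_j-Ax(u)$ is a supergradient of $\psi$ at $u$, and $g(u)^Tu=\psi(u)$. It has norm at most $\Lambda=(1+4n)\sigma$ and costs $\Oh(m(1+s))$ operations.

We use the ellipsoid method with accuracy certificates~\cite{NOR10}. Given supergradients of norm at most $\Lambda$ on the Euclidean ball or cube $B\subset\R^m$, and an accuracy $\epsilon'>0$, it produces points $u_l\in B$ and weights $\lambda_l\ge0$ with sum one such that
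\[
\max_{u\in B}\ \sum_l\lambda_l\,g(u_l)^T(u-u_l)\le\epsilon' .
\]
The numbers of oracle calls and of other operations are polynomial in $m$ and $\log(2+\Lambda/\epsilon')$. For $x=\sum_l\lambda_lx(u_l)$, the inequality reads $\norm{a_j-Ax}\le\sum_l\lambda_l\psi(u_l)+\epsilon'$. Take $\epsilon'=\gamma\tau/3$, and return $x$ and the point $u_l$ with the largest value of $\psi$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AVW16} A.~Abboud, V.~Vassilevska Williams and J.~Wang, \emph{Approximation and fixed parameter subquadratic algorithms for radius and diameter in sparse graphs}, Proc. SODA, 2016.
\bibitem{AGKM12} S.~Arora, R.~Ge, R.~Kannan and A.~Moitra, \emph{Computing a nonnegative matrix factorization -- provably}, Proc. STOC, 2012.
\bibitem{BRRT12} V.~Bittorf, B.~Recht, C.~R\'e and J.~Tropp, \emph{Factoring nonnegative matrices with linear programs}, Proc. NIPS, 2012.
\bibitem{BLM89} J.~Bourgain, J.~Lindenstrauss and V.~Milman, \emph{Approximation of zonoids by zonotopes}, Acta Math., 162 (1989).
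\bibitem{BC19} K.~Bringmann and B.~R.~Chaudhury, \emph{Polyline simplification has cubic complexity}, Proc. SoCG, 2019.
\bibitem{ESV12} E.~Elhamifar, G.~Sapiro and R.~Vidal, \emph{See all by looking at a few: Sparse modeling for finding representative objects}, Proc. CVPR, 2012.
\bibitem{EMO12} E.~Esser, M.~M\"oller, S.~Osher, G.~Sapiro and J.~Xin, \emph{A convex model for nonnegative matrix factorization and dimensionality reduction on physical space}, IEEE Trans. Image Process., 21 (2012).
\bibitem{GL14} N.~Gillis and R.~Luce, \emph{Robust near-separable nonnegative matrix factorization using linear optimization}, J. Mach. Learn. Res., 15 (2014).
\bibitem{GL18} N.~Gillis and R.~Luce, \emph{A fast gradient method for nonnegative sparse regression with self dictionary}, IEEE Trans. Image Process., 27 (2018); arXiv:1610.01349.
\bibitem{GV14} N.~Gillis and S.~Vavasis, \emph{Fast and robust recursive algorithms for separable nonnegative matrix factorization}, IEEE Trans. Pattern Anal. Mach. Intell., 36 (2014).
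\bibitem{KW97} J.~Kivinen and M.~Warmuth, \emph{Exponentiated gradient versus gradient descent for linear predictors}, Inform. and Comput., 132 (1997).
\bibitem{KY14} C.~Koufogiannakis and N.~Young, \emph{A nearly linear-time PTAS for explicit fractional packing and covering linear programs}, Algorithmica, 70 (2014).
\bibitem{MIT26} MIT Hardness Group et al., \emph{ETH is dead, long live SH}, arXiv:2611.02650, 2026.
\bibitem{Miz24} T.~Mizutani, \emph{Endmember extraction from hyperspectral images using self-dictionary approach with linear programming}, arXiv:2404.13098, 2024.
\bibitem{Miz25} T.~Mizutani, \emph{Hyperspectral image data reduction for endmember extraction}, arXiv:2512.10506, 2025.
\bibitem{NOR10} A.~Nemirovski, S.~Onn and U.~Rothblum, \emph{Accuracy certificates for computational problems with convex structure}, Math. Oper. Res., 35 (2010).
\bibitem{NFW21} T.~Nguyen, X.~Fu and R.~Wu, \emph{Memory-efficient convex optimization for self-dictionary separable nonnegative matrix factorization: A Frank--Wolfe approach}, arXiv:2109.11135, 2021.
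\bibitem{RG15} C.-H.~Rhee and P.~Glynn, \emph{Unbiased estimation with square root convergence for SDE models}, Oper. Res., 63 (2015).
\end{thebibliography}

\end{document}
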